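# Locally Faster, Globally Slower: The Worst Case of Scale Vectors in Least-Squares Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) showed that the scale vector of a normalization layer preconditions the following linear map by a matrix that is at least the identity. They deduced that it lowers the loss at all times on isotropic least squares. We determine, up to a logarithmic factor, how far this conclusion can fail for correlated inputs. Our results concern gradient flow on noiseless linear regression with $d$ inputs, started from zero weights and unit scales. We measure the cumulative loss relative to training without a scale vector.

*First*, this ratio is below one when there is a single output, or when the scale vector is placed after the linear map. *Second*, for the standard placement with at least two outputs and large $d$, we construct Gaussian inputs and a teacher with bounded entries for which the ratio is $\Omega(d)$. On the same instance, the $1/t$ guarantee of ordinary gradient flow fails by a factor $\Omega(d/\log d)$. *Finally*, the ratio is always $\mathcal O(d\log d)$ for teachers of norm polynomial in $d$, so the construction is nearly optimal. The ratio is also at most $4+\log\kappa$, where $\kappa$ is the condition number. An $\Omega(d)$ slowdown therefore requires exponentially ill-conditioned inputs.

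## 1 Introduction

In a Pre-Norm Transformer, each RMSNorm layer multiplies its normalized input by a learnable *scale vector* $\gamma$ and passes the result to a matrix $W$. Only the product $W\operatorname{diag}(\gamma)$ affects the output, so the scale vector matters only through training.

Wang et al. (2026) explain its benefit by *self-amplifying preconditioning*. Under gradient flow, the product moves along the negative gradient multiplied by a matrix $P\succeq I$ that grows with the weights. For isotropic inputs, their Theorem 2.2 turns this into a strictly lower loss at every positive time.

The inequality $P\succeq I$ holds for all input distributions, but the comparison of trajectories uses isotropy, which decouples the columns. For correlated inputs, one might still expect a scale vector to keep the dimension-free guarantees of ordinary gradient flow, at least up to a constant. We show that it does not, and we quantify the loss. **Our contributions** are as follows.

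- **Upper bounds.** (Section 2) We compare designs by the area under their loss curves. With one output, or with the scale vector placed after the matrix, known mirror-flow descriptions imply that scale vectors always reduce this area. For the standard and dual placements with any number of outputs, we prove that the area grows by a factor of at most $\min\{4+\log\kappa,\ \mathcal O(d\log(2d+B))\}$. Here $B$ is the Frobenius norm of the teacher.

- **A nearly matching lower bound.** (Section 3.1) With two outputs and large $d$, the standard scale vector can increase the area by a factor $\Omega(d)$. Earlier loop constructions against flows that are not mirror flows change the loss over time (Z. Li et al., 2022; Barakat et al., 2026). Ours uses *one fixed, strongly convex quadratic* and the usual initialization. Its condition number is necessarily at least exponential in $d$.

- **Consequences.** (Section 3.2) The lower bound extends to dual placement when there are sufficiently many outputs. On rank-deficient data, the standard scale vector can select an interpolant whose norm is $\Omega(d/\log d)$ times the minimum.

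Related work is discussed in Appendix A.

## 2 Bounding the Cost of Scale Vectors

**Notations.** Let $\operatorname{Norm}(x)=\sqrt d\,x/\|x\|$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. Logarithms are natural. Unless stated otherwise, $\mathcal O$, $\Omega$ and $\Theta$ hide absolute constants.

### 2.1 Cumulative Loss under Correlated Inputs

We change Setting 2.1 of Wang et al. only by allowing a general input covariance.

**Setting 2.1.** Let $x\in\mathbb R^d$ be a nondegenerate centered Gaussian vector, and let the target be $W_\star\operatorname{Norm}(x)$ with $0\ne W_\star\in\mathbb R^{c\times d}$. Write $B=\|W_\star\|$ and $\Sigma=\mathbb E[\operatorname{Norm}(x)\operatorname{Norm}(x)^\top]$. Let $\kappa$ be the condition number of $\Sigma$.

A student $A\operatorname{Norm}(x)$ has squared loss
$$\mathcal L(A)=\tfrac12\langle (A-W_\star)\Sigma,\ A-W_\star\rangle .$$
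We compare four parameterizations of the effective matrix $A$:

- the model $g$ without scale vectors, $A=W$;
- the standard model $f$, $A=W\operatorname{diag}(\gamma)$;
- after-placement (**AP**), $A=\operatorname{diag}(\gamma^{\rm a})W$;
- dual placement (**DP**), $A=\operatorname{diag}(\gamma^{\rm a})W\operatorname{diag}(\gamma^{\rm b})$.

Each is trained by gradient flow from $W=0$, with all scales equal to one.

**The local advantage.** Let $w_j$, $a_j$ and $\nabla_j\mathcal L$ be the $j$-th columns of $W$, $A$ and $\nabla\mathcal L(A)$. The standard model follows $\dot w_j=-\gamma_j\nabla_j\mathcal L$ and $\dot\gamma_j=-\langle w_j,\nabla_j\mathcal L\rangle$. As in Wang et al., this gives
$$\gamma_j^2=1+\|w_j\|^2,\qquad \dot a_j=-(\gamma_j^2I+w_jw_j^\top)\nabla_j\mathcal L. \tag{1}$$
At any given $A$, the loss of $f$ therefore decreases at least as fast as that of $g$.

**A global measure.** For each model $\bullet$, define the *cumulative loss*
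$$\mathcal I_\bullet=\int_0^\infty\mathcal L_\bullet(t)\,\mathrm dt .$$
Since the loss is nonincreasing, $\mathcal L_\bullet(t)\le\mathcal I_\bullet/t$. Without scale vectors, $\frac{\mathrm d}{\mathrm dt}\|W-W_\star\|^2=-4\mathcal L_g$. Hence, for every $\Sigma$ in Setting 2.1,
$$\mathcal I_g=\frac{B^2}{4},\qquad \mathcal L_g(t)\le\frac{B^2}{4t}. \tag{2}$$
When $\Sigma=I$, the theorem of Wang et al. implies $\mathcal I_f<\mathcal I_g$. In two cases this inequality holds under arbitrary correlations.

**Proposition 2.2** (Designs that always help). *In Setting 2.1, $\mathcal I_{\rm AP}<\mathcal I_g$. If $c=1$, then also $\mathcal I_f<\mathcal I_g$.*

The proposition is a short consequence of known mirror-flow descriptions (Woodworth et al., 2020; Azulay et al., 2021). Appendix B.1 gives a direct proof. Applied row by row, it also covers the heterogeneous design (**HG**) of Wang et al. in the extreme case where every output has its own input scale vector.

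### 2.2 Upper Bounds for Shared Scale Vectors

When $c\ge2$, the flow (1) is not a mirror flow. The local advantage gives $\dot{\mathcal L}\le-2\lambda_{\min}(\Sigma)\mathcal L$, and hence $\mathcal I_f\le\kappa\,\mathcal I_g$. The next theorem improves this exponentially and adds a bound that does not depend on $\Sigma$.

**Theorem 2.3** (Largest possible slowdown). *Consider Setting 2.1 with any $c$, and let $\bullet\in\{f,\mathrm{DP}\}$. For an absolute constant $C$,*
$$\frac{\mathcal I_\bullet}{\mathcal I_g}\le\min\big\{4+\log\kappa,\ \ Cd\log(2d+B)\big\},\qquad \sup_{t\ge0}\frac{\|W(t)\|^2}{B^2}\le Cd\log(2d+B).$$

**Key mechanism.** The proof, in Appendix B.2, starts from the identity
$$2\int_0^T\mathcal L\,\mathrm dt+\frac12\|W(T)\|^2=\langle W_\star,Z(T)\rangle,\qquad Z(T):=-\int_0^T\nabla\mathcal L\,\mathrm dt. \tag{3}$$
We show that most of $Z$ is accumulated while the loss crosses $d$ ranges of logarithmic width, one for each eigenvalue of $\Sigma$. This bounds the right side of (3) in terms of the square root of the left side.

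## 3 Attaining the Cost of Scale Vectors

The factor $d$ in Theorem 2.3 has no counterpart in (2) or in Proposition 2.2. This leads to our main question:

> *Can a preconditioner that is at least the identity everywhere really cost a factor of the dimension?*

### 3.1 A Lower Bound for the Standard Placement

**Theorem 3.1** (Slowdown by a factor of the dimension). *There is an absolute constant $d_0$ with the following property. For every $c\ge2$ and $d\ge d_0$, there is an instance of Setting 2.1, with teacher entries $\mathcal O(1)$ and $B=\Theta(\sqrt d)$, on which the standard model satisfies all of the following.*

- ***(i) Cumulative loss.*** $\ \mathcal I_f=\Omega(d)\cdot\mathcal I_g$.
- ***(ii) Convergence rate.*** *At some time $T>0$,*
$$\mathcal L_f(T)=\Omega\Big(\frac d{\log d}\Big)\cdot\frac{B^2}{T}.$$
- ***(iii) Growth of the weights.*** *At some time, $\|W\|^2=\Omega(d/\log d)\cdot B^2$ and $\|A\|=\Omega(d/\log d)\cdot B$.*

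By Theorem 2.3, part (i) is optimal up to a factor $\log d$. Part (ii) and the bound on $\|W\|^2$ are optimal up to a factor $\log^2d$. By (2) and Proposition 2.2, both $g$ and **AP** reach the loss $\mathcal L_f(T)$ within time $\mathcal O(T\log d/d)$.

**Key mechanism.** The $j$-th column of $Z$ in (3) is the line integral
$$\int\frac{\mathrm dw_j}{\sqrt{1+\|w_j\|^2}}.$$
With one output, it equals $\operatorname{arcsinh}w_j$ and depends only on the endpoint. With two outputs, it depends on the path. A column can go around a closed loop and increase $\langle W_\star,Z\rangle$. By (3), the increase must appear as cumulative loss or as weight norm.

The difficulty is to make a fixed quadratic loss produce many loops. The proof, in Appendix C, has three parts.

- **Separated time scales.** With widely separated eigenvalues, the flow enforces linear constraints one at a time and keeps the earlier ones satisfied. Three successive constraints drive one small triangular loop.

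- **Many loops from few constraints.** Only $\mathcal O(d)$ constraints are available. We therefore move $\Theta(d)$ *pump* columns at once, with signs taken from a Hadamard matrix. Orthogonality prevents a loop from violating earlier constraints, so every pump column can make $\Theta(d)$ loops.

- **A self-sustaining cycle.** Every constraint must hold at the teacher, so each loop must be driven by a coordinate that is currently wrong. We use *reservoir* columns, whose teacher value is zero. Each loop empties one reservoir column, and its contribution to $Z$ enlarges the remaining ones enough to drive the next loop.

The cumulative loss is then $\Omega(d^2)$, while $B^2=\Theta(d)$.

### 3.2 Placement and Implicit Bias

**Adding an output scale does not remove the slowdown.** Although **AP** always helps, combining it with an input scale brings the lower bound back.

**Corollary 3.2** (Dual placement). *For every $d\ge d_0$ there is $c(d)$ such that, for all $c\ge c(d)$, Theorem 3.1 holds with **DP** in place of the standard model.*

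**The growth can be permanent.** If $\Sigma$ is singular, ordinary gradient flow converges to the interpolant of minimum Frobenius norm, and that norm is at most $B$.

**Corollary 3.3** (Large interpolants). *For every $c\ge2$ and $d\ge d_0$, there are a finitely supported input distribution and a nonzero teacher with entries $\mathcal O(1)$ for which the standard model converges to a zero-loss matrix of norm $\Omega(d/\log d)\cdot B$.*

Table 1 collects the bounds on cumulative loss.

**Table 1.** The ratio $\mathcal I_\bullet/\mathcal I_g$ in Setting 2.1, for large $d$ and teachers with $B\le d$.

| Design | Outputs | On every instance | On some instance |
|---|---|---|---|
| Standard | $c=1$ | $<1$ | |
| **HG**, one output per branch | any | $<1$ | |
| **AP** | any | $<1$ | |
| Standard | $c\ge2$ | $\mathcal O(d\log d)$ | $\Omega(d)$ |
| **DP** | $c\ge c(d)$ | $\mathcal O(d\log d)$ | $\Omega(d)$ |

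> **Takeaway.** *In least-squares gradient flow, sharing an input scale between just two outputs changes its worst-case effect from a guaranteed gain to a slowdown that is nearly linear in the dimension.*

## 4 Conclusion

The global advantage of the standard scale vector does not extend from isotropic to arbitrary inputs, even up to a dimension-free constant. For two or more outputs and teachers of norm at most $d$, the worst-case ratio of cumulative losses lies between $\Omega(d)$ and $\mathcal O(d\log d)$.

The lower bound is a worst-case statement with unoptimized constants, and we make no claim that the loops occur in LLM training. Indeed, Theorem 2.3 limits the ratio to $\mathcal O(\log d)$ whenever $\kappa$ is polynomial in $d$. We do not know whether the dependence on $\log\kappa$ is tight, or whether the remaining factor $\log d$ is necessary. Weight decay, adaptive optimizers and the other designs of Wang et al. are outside our analysis.

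# Appendix

## A Related Works

**Scale vectors and implicit acceleration.** Arora et al. (2018) interpreted overparameterization as preconditioning. Wang et al. (2026) developed this view for scale vectors, and we take the dynamics (1) and the designs **AP**, **DP** and **HG** from their paper. Velikanov et al. (2026) and Hägele et al. (2026) study row and column scales empirically. We instead ask what these designs guarantee uniformly over input covariances.

**Mirror flows.** A diagonal network follows the mirror flow of the hyperbolic entropy (Ghai et al., 2020; Woodworth et al., 2020). Other models become mirror flows after a change of time (Azulay et al., 2021; Vega et al., 2026). Z. Li et al. (2022) relate this equivalence to commuting vector fields.

Poon and Peyré (2022) note that their mirror-flow analysis does not extend to scales shared within groups. For a closely related grouped model, J. Li et al. (2023) rule out a mirror-flow description using a time-dependent loss. These results show that a proof technique is unavailable. Theorem 3.1 shows that the dimension-free guarantee it would provide is false.

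**Loops and regret.** Accumulating a displacement through closed loops is the classical idea of a geometric phase (Shapere and Wilczek, 1989). Barakat et al. (2026) prove that online gradient descent can have linear regret when the induced metric is not a Hessian. Soleymani et al. (2026) derive linear regret from nonzero curl. In both works, an adversary supplies a changing sequence of losses. Here the loss is fixed and decreases monotonically, so the trajectory must sustain its own loops.

**Path length and norm growth.** Gupta et al. (2021) show that ordinary gradient flow on quadratics has worst-case length $\Theta(\min\{\sqrt d,\sqrt{\log\kappa}\})$ times the initial distance. Our use of spectral scales is in the spirit of their work, although their flow never moves away from the minimizer. The separation of time scales in Lemma C.2 is a singular-perturbation argument in the tradition of Tikhonov (1952). Razin and Cohen (2020) obtain diverging norms in matrix factorization from a constraint on the sign of the determinant. Our model has no such obstruction, and its trajectories are bounded.

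## B Proofs in Section 2

All four flows exist for all time. Indeed, by Cauchy–Schwarz the parameters move a distance of at most $\sqrt{t\mathcal L(0)}$ by time $t$.

### B.1 Proof of Proposition 2.2

*Step I: one output.* Let $V=\sum_j(w_{\star,j}\operatorname{arcsinh}w_j-w_j^2/2)$. By (1),
$$\dot V=\sum_j\Big(\frac{w_{\star,j}}{\gamma_j}-w_j\Big)(-\gamma_j\nabla_j\mathcal L)=\langle A-W_\star,\nabla\mathcal L\rangle=2\mathcal L .$$
The function $V$ starts at zero and attains a maximum over $\mathbb R^d$. This maximum is less than $B^2/2$, because $|\operatorname{arcsinh}w|<|w|$ for $w\neq0$. Hence $\mathcal I_f<B^2/4$.

*Step II: after-placement.* The rows evolve independently. Consider one row $\gamma w$, with teacher row $w_\star$ and loss $\ell$. It satisfies $\gamma^2=1+\|w\|^2$ and $\dot w=-\gamma\Sigma(\gamma w-w_\star)$. For $V=\langle w_\star,w\rangle-(\gamma^3-1)/3$, we obtain
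$$\dot V=\langle w_\star-\gamma w,\dot w\rangle=2\gamma\ell\ge2\ell .$$
Since $(\gamma^3-1)/3>\|w\|^2/2$ for $w\ne0$, the maximum of $V$ is at most $\|w_\star\|^2/2$. The inequality is strict if $w_\star\neq0$. Summing over rows proves the claim. ∎

### B.2 Proof of Theorem 2.3

Steps I and III hold for every positive semidefinite $\Sigma$, which we will need in Appendix C. Fix $T$, and write
$$\mathcal I=\int_0^T\mathcal L\,\mathrm dt,\qquad \Lambda=\int_0^T\|\nabla\mathcal L\|\,\mathrm dt .$$
Times at which $\mathcal L=0$ contribute to neither integral and can be ignored.

*Step I: basic estimates.* In both models, each squared scale equals one plus the squared norm of its row or column of $W$. Therefore
$$-\dot{\mathcal L}\ge\|\dot W\|^2\ge\|\nabla\mathcal L\|^2,\qquad \|A\|\le(1+\|W\|^2)\|W\|. \tag{4}$$
Moreover,
$$\frac{\mathrm d}{\mathrm dt}\frac12\|W\|^2=-\langle A,\nabla\mathcal L\rangle=-2\mathcal L-\langle W_\star,\nabla\mathcal L\rangle .$$
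This proves (3), and hence
$$2\mathcal I\le B\Lambda,\qquad \sup_{t\le T}\|W(t)\|^2\le2B\Lambda. \tag{5}$$
For any measurable $E\subset[0,T]$, Cauchy–Schwarz and (4) give
$$\int_E\|\nabla\mathcal L\|\,\mathrm dt\le\Big(\mathcal I\int_E\frac{-\dot{\mathcal L}}{\mathcal L}\,\mathrm dt\Big)^{1/2}. \tag{6}$$

*Step II: dependence on $\kappa$.* Initially $\mathcal L\le\lambda_{\max}B^2/2$. By (6), the times with $\mathcal L>\lambda_{\min}B^2/2$ contribute at most $\sqrt{\mathcal I\log\kappa}$ to $\Lambda$. At the remaining times we use
$$\|\nabla\mathcal L\|\le\frac{-\dot{\mathcal L}}{\|\nabla\mathcal L\|}\le\frac{-\dot{\mathcal L}}{\sqrt{2\lambda_{\min}\mathcal L}},$$
which integrates to at most $B$. Thus
$$2\mathcal I\le B^2+B\sqrt{\mathcal I\log\kappa}\le B^2+\mathcal I+\tfrac14B^2\log\kappa,$$
so $\mathcal I\le(4+\log\kappa)B^2/4$.

*Step III: dependence on $d$.* Put $y=\Lambda/B$ and $D=B\big(1+(1+2B^2y)\sqrt{2y}\big)$. By (4) and (5), $\|A-W_\star\|\le D$ on $[0,T]$.

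Let $E$ be the set of times at which $\mathcal L\in[\lambda_iB^2,\lambda_iD^2]$ for some positive eigenvalue $\lambda_i$ of $\Sigma$. Since the loss is monotone, (6) shows that $E$ contributes at most $\sqrt{2d\,\mathcal I\log(D/B)}$ to $\Lambda$.

Outside $E$, every eigenvalue satisfies $\lambda_iD^2<\mathcal L$ or $\lambda_iB^2>\mathcal L$. Eigenvalues of the first kind account for at most half of the loss. If $\lambda_i$ is the smallest eigenvalue of the second kind, it follows that $\|\nabla\mathcal L\|^2\ge\lambda_i\mathcal L$. These times therefore contribute at most
$$\sum_{i:\lambda_i>0}\int_0^{\lambda_iB^2}\frac{\mathrm d\ell}{\sqrt{\lambda_i\ell}}\le2dB .$$

Combining the two contributions with (5) gives $y\le2d+\sqrt{d\,y\log(D/B)}$, and so $y\le4d+d\log(D/B)$. If $y\ge1$, then $D/B\le4(1+B)^2y^2$. Using $2d\log y\le2d\log(4d)+y/2$, we conclude in all cases that
$$\Lambda=\mathcal O\big(Bd\log(2d+B)\big). \tag{7}$$
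Substitute (7) into (5) and let $T\to\infty$. ∎

## C Proofs in Section 3

**Proof Notations.** We work with columns in $\mathbb R^2$. By (1), an effective column $a$ determines its factors. With $Q=\sqrt{1+4\|a\|^2}$, they are given by $\gamma^2=(1+Q)/2$ and $w=a/\gamma$. The preconditioner $P(a)=\gamma^2I+ww^\top$ is smooth in $a$, and its inverse is
$$G(a)=\frac2{1+Q}\,I-\frac4{Q(1+Q)^2}\,aa^\top .$$
Differentiation gives $\partial_1G_{12}-\partial_2G_{11}=4a_2/(Q(1+Q)^2)$. We mark evaluation at $a=(1,1)^\top$ by a superscript $0$. Then
$$G^0=\frac1{12}\begin{pmatrix}5&-1\\-1&5\end{pmatrix},\qquad \partial_1G^0_{12}-\partial_2G^0_{11}=\frac1{12}. \tag{8}$$
On the coordinate axes, $G$ is diagonal. Writing $S(\theta)=\frac12\sinh2\theta$, we have for any differentiable curve $\theta$
$$a=S(\theta)e_1\quad\Longrightarrow\quad G(a)a'=\theta'e_1. \tag{9}$$
For a matrix $A$, the operators $P(A)$ and $G(A)$ act column by column.

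### C.1 From a Fixed Loss to Successive Constraints

Fix $A_\star\neq0$ and linearly independent $X_1,\dots,X_K$ in $\mathbb R^{2\times N}$. Define
$$r_k(A)=\langle X_k,A-A_\star\rangle,\qquad L_\varepsilon(A)=\frac12\sum_{k=1}^K\varepsilon^kr_k(A)^2,\qquad 0<\varepsilon<1 .$$
Let $A^\varepsilon$ solve $\dot A=-P(A)\nabla L_\varepsilon(A)$ with $A(0)=0$. The functionals $r_k$ may mix the two rows, which a regression loss cannot do directly. Four copies of each column remove this difference.

**Lemma C.1** (Reduction to regression). *Let*
$$O_1=I,\quad O_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad O_3=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad O_4=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$
*and write $\widehat A=[O_1A,\dots,O_4A]\in\mathbb R^{2\times4N}$. For the teacher $\widehat A_\star$ and $\Sigma=\frac12\sum_k\varepsilon^k\widehat X_k^\top\widehat X_k$, the standard model has effective matrix $\widehat{A^\varepsilon(t)}$ and loss $4L_\varepsilon(A^\varepsilon(t))$.*

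*Proof.* Every $2\times2$ matrix $M$ satisfies $\sum_sO_sMO_s^\top=2\operatorname{Tr}(M)I$. Hence $(\widehat A-\widehat A_\star)\widehat X_k^\top=2r_k(A)I$, and
$$(\widehat A-\widehat A_\star)\Sigma=\widehat{\nabla L_\varepsilon(A)}.$$
The claim follows because $P(Oa)=OP(a)O^\top$ for orthogonal $O$, and because $A\mapsto\widehat A$ multiplies inner products by four. ∎

We next describe the limit $\varepsilon\to0$. A **stage-$k$ arc** is a $C^1$ curve $A(s)$ on a compact interval such that:

1. $G(A)A'\in\operatorname{span}(X_1,\dots,X_k)$ along the curve;
2. $r_1=\dots=r_{k-1}=0$ along the curve;
3. $r_k=0$ at its endpoint.

**Lemma C.2** (Following the arcs). *Let $A_0=0$ and $K'\le K$. Suppose that a stage-$k$ arc joins $A_{k-1}$ to $A_k$ for each $k\le K'$. Put $t_0=0$ and $t_k=\varepsilon^{-k-1/2}$ for $k\geq1$.*

*(a) For $k\le K'$, we have $A^\varepsilon(t_k)\to A_k$ as $\varepsilon\to0$.*

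*(b) Let $2\le k\le\min\{K,K'+1\}$, and suppose that $r_k(A)=\sum_{j\in J}A_{1j}$. Suppose also that the columns of $A_{k-1}$ indexed by $J$ are nonnegative multiples of $e_1$, with $Y:=r_k(A_{k-1})\ge|J|$. Then, for all small $\varepsilon$, there is $T\in(t_{k-1},t_k)$ such that*
$$(T-t_{k-1})\,L_\varepsilon(A^\varepsilon(T))\ge Y/200 .$$

*Proof.* In this proof, implicit constants may depend on everything except $\varepsilon$ and $t$. By Lemma C.1, (4), (5) and (7), the trajectories stay in a fixed ball and $\int_0^\infty\|\nabla L_\varepsilon\|\,\mathrm dt=\mathcal O(1)$. Their lengths are therefore $\mathcal O(1)$.

*Step I: earlier constraints remain satisfied.* Let $F_k=\frac12\sum_{i\le k}\varepsilon^ir_i^2$. Let $\lambda>0$ be the least eigenvalue of the Gram matrix of the $X_i$. Then
$$\|\nabla F_k\|^2\ge2\lambda\varepsilon^kF_k,\qquad \nabla L_\varepsilon=\nabla F_k+\mathcal O(\varepsilon^{k+1}).$$
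Since $P\succeq I$ is bounded on the ball,
$$\dot F_k\le-\tfrac12\|\nabla F_k\|^2+\mathcal O(\varepsilon^{2k+2})\le-\lambda\varepsilon^kF_k+\mathcal O(\varepsilon^{2k+2}).$$
Consequently, for all $t\ge t_k$,
$$F_k=\mathcal O(\varepsilon^{k+2}),\qquad r_1,\dots,r_k=\mathcal O(\varepsilon). \tag{10}$$

*Step II: proof of (a).* We use induction on $k$. Let $\mathsf X$ be the linear map $A\mapsto(\langle X_i,A\rangle)_{i\le k}$, and define the smooth vector fields
$$V_i(A)=P(A)\mathsf X^*\big(\mathsf XP(A)\mathsf X^*\big)^{-1}e_i,\qquad i\le k.$$
Any velocity $A'\in P(A)\operatorname{span}(X_1,\dots,X_k)$ satisfies $A'=\sum_{i\le k}V_i(A)r_i'$. Thus the stage-$k$ arc solves $A'=V_k(A)r_k'$, while the flow solves
$$\dot A^\varepsilon=\sum_{i\le k}V_i(A^\varepsilon)\dot r_i+\mathcal O(\varepsilon^{k+1}).$$
Integrate from $t_{k-1}$ to $t\le t_k$. For $i<k$, integration by parts, (10) and the length bound give $\int V_i\dot r_i\,\mathrm dt=\mathcal O(\varepsilon)$. Hence
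$$A^\varepsilon(t)=A^\varepsilon(t_{k-1})+\int_{t_{k-1}}^tV_k(A^\varepsilon)\dot r_k\,\mathrm ds+\mathcal O(\varepsilon^{1/2}).$$

Cut off $V_k$ smoothly outside a ball that contains the arc and all the trajectories. This makes it globally Lipschitz. Let $\varphi$ solve $\varphi'=V_k(\varphi)$ with $\varphi(r_k(A_{k-1}))=A_{k-1}$. Since $\int|\dot r_k|\,\mathrm dt=\mathcal O(1)$, Grönwall's inequality gives
$$\sup_{t_{k-1}\le t\le t_k}\big\|A^\varepsilon(t)-\varphi\big(r_k(A^\varepsilon(t))\big)\big\|=\mathcal O\big(\|A^\varepsilon(t_{k-1})-A_{k-1}\|+\varepsilon^{1/2}\big).$$
The same argument for the arc has no error term, so $A_k=\varphi(0)$. By (10), $r_k(A^\varepsilon(t_k))\to0$. This completes the induction.

*Step III: proof of (b).* By (a) and (10), $r_k$ goes from $Y+o(1)$ to $o(1)$ on $[t_{k-1},t_k]$. Choose $T$ in this interval with $r_k=Y/2$. By (10), the losses at $t_{k-1}$ and $T$ are $\varepsilon^k(Y^2/2+o(1))$ and $\varepsilon^k(Y^2/8+o(1))$.

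Let $b_j=\|w_j(T)-w_j(t_{k-1})\|$ and $b^2=\sum_jb_j^2$. By (4) and Cauchy–Schwarz, for small $\varepsilon$,
$$b^2\le(T-t_{k-1})\big(L_\varepsilon(t_{k-1})-L_\varepsilon(T)\big)\le4(T-t_{k-1})L_\varepsilon(T).$$

It remains to show that $b^2\ge Y/50$. The map $w\mapsto\gamma w$ has a Jacobian of operator norm at most $2\gamma$, and $\gamma$ is $1$-Lipschitz in $w$. Column $j$ of $A$ therefore moves by at most $2(\gamma_j+b_j)b_j$, where $\gamma_j$ is evaluated at $t_{k-1}$. Since $\gamma_j^2\le1+\|a_j\|$, we have $\sum_{j\in J}\gamma_j^2\le2Y+o(1)$. Thus
$$Y/2-o(1)\le2\big(\sqrt{2Y+o(1)}+b\big)b .$$
If $b^2<Y/50$, the right side is at most $0.44Y+o(1)$. This is impossible for small $\varepsilon$. ∎

### C.2 The Reservoir

Let $\delta\in(0,1/10]$ be an absolute constant, to be fixed in Lemma C.4, and put $R=8/\delta$. Let $m$ be a power of two that is sufficiently large in terms of $\delta$, and put $n=m/4$. Define
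$$\mu_1=\int_0^1G_{11}(s,1)\,\mathrm ds\in(0,1).$$
For weights $\beta_1>\dots>\beta_m>0$, write
$$z_i(\mu)=\frac{\beta_i}{m}S(\beta_i\mu),\qquad \rho_l(\mu)=\sum_{i=l}^mz_i(\mu).$$
Each $\rho_l$ is strictly increasing, vanishes at zero, and is convex on $[0,\infty)$. Since $S'(\theta)=\cosh2\theta$, we also have
$$z_i'\ge2\beta_iz_i,\qquad |(\log\rho_l')'|\le2\beta_l. \tag{11}$$

**Lemma C.3** (Choice of weights). *There are weights $\beta_i$ and numbers $\mu_1<\mu_2<\dots<\mu_{n+1}$ with $\rho_l(\mu_l)=R$ for all $l\le n+1$, such that the following holds. With $\Delta_l=\mu_{l+1}-\mu_l$ and $y_l=S(\beta_l\mu_l)$,*
$$\max\Big\{\Delta_l,\ \beta_l\Delta_l,\ \frac{m\Delta_l}{y_l}\Big\}\le\delta,\qquad y_l\ge2\qquad(l\le n). \tag{12}$$
*Moreover,*
$$\sum_{l\le n}y_l\ge\frac{m^2}{256},\qquad Y_{\rm end}:=\sum_{i>n}S(\beta_i\mu_{n+1})\ge\frac{m^2}{4\log m}. \tag{13}$$

*Proof.* Implicit constants in this proof may depend on $\delta$.

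*Step I: the weights.* Set
$$\eta=\frac{\delta}{4\log m},\qquad \eta_i=\eta\min\{1,\beta_i\},\qquad \beta_{i+1}=\frac{\beta_i}{1+\eta_i}.$$
Then $\rho_1(\mu_1)$ is continuous in $\beta_1$. It is at most $S(1)<R$ when $\beta_1=1$. It is at least $S(\log m)/m>R$ when $\beta_1=(\log m)/\mu_1$. Choose $\beta_1$ between these values so that $\rho_1(\mu_1)=R$. Define the other $\mu_l$ by $\rho_l(\mu_l)=R$. They increase with $l$.

The sequence $1/\beta_i$ grows by the factor $1+\eta$ until it reaches $1$, which takes $\mathcal O(\log^2m)$ steps. After that, it grows by $\eta$ per step. Hence
$$\frac1{\beta_i}\le1+\eta i,\qquad \frac1{\beta_{n+1}}\ge\frac{\eta m}8,\qquad \sum_{i\le m}\beta_i=\mathcal O(\log^3m). \tag{14}$$

*Step II: the dominant terms.* Let $l\le n+1$. From $z_l(\mu_l)\le R$ and (14),
$$S(\beta_l\mu_l)\le mR(1+\eta m)\le S(\log m),$$
so $\beta_l\mu_l\le\log m$. The indices $i\ge l$ with $\beta_i\mu_l<\frac14\log m$ contribute at most $m^{-1/2}\sum_i\beta_i\le1$ to $\rho_l(\mu_l)$. The other indices contribute at least $R-1$, and each satisfies $\beta_i\ge\beta_l/4$. Together with (11), this gives
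$$\tfrac14\log m\le\beta_l\mu_l\le\log m,\qquad \rho_l'(\mu_l)\ge\tfrac12\beta_l(R-1). \tag{15}$$
In particular, $y_l\ge2$.

*Step III: the increments.* Let $l\le n$ and $s=1+\eta_l$. For $l\le i<m$ we have $\beta_{i+1}\ge\beta_i/s$, and so $z_{i+1}(s\mu_l)\ge z_i(\mu_l)/s$. The term $z_m(\mu_l)$ is the smallest term of $\rho_l(\mu_l)$, so it is at most $R/(m-l+1)$. Also, (14) gives $\eta_l\ge1/(l+1/\eta)\ge1/(m-l)$. Therefore
$$\rho_{l+1}(s\mu_l)\ge\frac{R-z_m(\mu_l)}s\ge\frac R{s^2}.$$
By convexity, $\rho_{l+1}(s^3\mu_l)\ge R$. Thus $\Delta_l\le(s^3-1)\mu_l\le4\eta_l\mu_l$, and
$$\max\{1,\beta_l\}\,\Delta_l\le4\eta\beta_l\mu_l\le\delta .$$
Next, (11) and (15) give
$$\frac{\beta_ly_l}m=z_l(\mu_l)=\int_{\mu_l}^{\mu_{l+1}}\rho_{l+1}'(\mu)\,\mathrm d\mu\ge\Delta_le^{-2\delta}\,\frac{\beta_{l+1}(R-1)}2\ge\frac{\beta_l\Delta_l}\delta .$$
This completes the proof of (12).

*Step IV: the totals.* By (14) and (15), $\mu_{n+1}\ge\delta m/128$. Hence
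$$\sum_{l\le n}y_l\ge\frac{m(\mu_{n+1}-\mu_1)}{\delta}\ge\frac{m^2}{256}.$$
Finally, $Y_{\rm end}\ge mR/\beta_{n+1}\ge m^2/(4\log m)$. ∎

### C.3 The Pumping Cycles

**The teacher.** Take $N=2m$. The first $m$ columns form the pump, and each has teacher value $(1+R,1)^\top$. The last $m$ columns form the reservoir and have teacher value zero. Write $u_i=A_{1,m+i}$. Along all the arcs below, the second row of the reservoir is zero.

**The constraints.** From a Sylvester–Hadamard matrix, choose $h_1,\dots,h_n\in\{\pm1\}^m$ orthogonal to each other and to the all-ones vector. Let $\sigma_1,\dots,\sigma_n>0$ be loop sizes, to be chosen in Lemma C.4. Put $K=3n+3$. With $j$ ranging over the pump and $1\le l\le n$, define
$$
\begin{aligned}
r_1&=\frac1m\sum_jA_{2j}-1, & r_2&=\frac1m\sum_jA_{1j}+\frac1m\sum_{i=1}^m\beta_iu_i-(1+R),\\
r_{3l}&=\frac1m\sum_jh_{l,j}A_{1j}-\sigma_l\frac{u_l}{y_l},\qquad & r_{3l+1}&=\frac1m\sum_jh_{l,j}A_{2j}-\frac65\,\sigma_l\frac{u_l}{y_l},\\
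r_{3l+2}&=u_l, & r_K&=\sum_{i>n}u_i .
\end{aligned}
$$
All of these vanish at the teacher. Their gradients $X_k$ are linearly independent. Indeed, restricting to the pump shows that a vanishing combination can involve only the $X_{3l+2}$ and $X_K$, and these have disjoint supports.

Let $C_l$ be the state in which every pump column is $(1,1)^\top$ and
$$u_i=0\quad(i<l),\qquad u_i=S(\beta_i\mu_l)\quad(i\ge l).$$

**The first two arcs.** Move all pump columns together along the second axis, from $0$ to $(0,1)^\top$. Since $G$ is diagonal there, this is a stage-1 arc.

Next move them along $(s,1)^\top$ for $0\le s\le1$. At the same time, set $u_i=S(\beta_i\mu(s))$, where $\mu(s)=\int_0^sG_{11}(\tau,1)\,\mathrm d\tau$. By (9),
$$G(A)A'=mG_{21}(s,1)X_1+mG_{11}(s,1)X_2 .$$
Here $r_1=0$ throughout, and $r_2=\rho_1(\mu_1)-R=0$ at the end. So this is a stage-2 arc ending at $C_1$.

**Lemma C.4** (One cycle). *If $\delta$ is a sufficiently small absolute constant, then for each $l\le n$ there is $\sigma_l>0$ such that arcs of stages $3l$, $3l+1$ and $3l+2$ lead from $C_l$ to $C_{l+1}$. At the start of the third arc, $u_l\ge y_l/2$.*

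*Proof.* Write $\Delta=\Delta_l$, $\rho=\rho_{l+1}$, $z=z_l(\mu_l)$ and $\sigma=\sigma_l$. We construct the arcs for every $\sigma^2\in[12\Delta,48\Delta]$, and then choose $\sigma$. By (12),
$$\max\{\sigma^2,\ \beta_l\sigma^2,\ m\sigma^2/y_l\}\le48\delta. \tag{16}$$

*Step I: a five-dimensional family of states.* We use coordinates $\xi,\nu,\zeta\in\mathbb R$ and $v\in\mathbb R^2$. Pump column $j$ equals $a^+$ or $a^-$ according to the sign of $h_{l,j}$, where
$$a^\pm=(1+\sigma^2\xi,\ 1)^\top\pm\sigma v .$$
With $\mu=\mu_l+\sigma^2\nu$, the reservoir is
$$u_i=0\quad(i<l),\qquad u_l=y_l\zeta,\qquad u_i=S(\beta_i\mu)\quad(i>l).$$
The state $C_l$ corresponds to $\xi=\nu=0$, $v=0$ and $\zeta=1$.

By Hadamard orthogonality, every $r_k$ with $k<3l$ and $k\neq2$ vanishes on this family. The other relevant functionals are
$$r_2=\sigma^2\xi+\rho(\mu)+z\zeta-R,\qquad r_{3l}=\sigma(v_1-\zeta),\qquad r_{3l+1}=\sigma\big(v_2-\tfrac65\zeta\big),\qquad r_{3l+2}=y_l\zeta .$$

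*Step II: equations for the arcs.* Define $\bar G$ and $\tilde G$ by $G(a^\pm)=\bar G\pm\sigma\tilde G$. Along a curve in the family, $G(a^\pm)(a^\pm)'=\sigma^2p\pm\sigma q$, where
$$p=\bar Ge_1\xi'+\tilde Gv',\qquad q=\bar Gv'+\sigma^2\tilde Ge_1\xi' .$$
Consider the remainder
$$G(A)A'-m\big(\sigma^2p_2X_1+\sigma^2p_1X_2+\sigma q_1X_{3l}+\sigma q_2X_{3l+1}\big).$$
It is supported on the coordinates $u_i$. Its part on $i<l$ lies in the span of the earlier $X_{3i+2}$. By (9), its part on $i>l$ vanishes if
$$\nu'=p_1. \tag{17}$$
Its entry at $u_l$ vanishes if
$$\zeta'=\sqrt{y_l^{-2}+4\zeta^2}\,\Big(\beta_l\sigma^2p_1-\frac{m\sigma^2}{y_l}\big(q_1+\tfrac65q_2\big)\Big). \tag{18}$$
Finally, $r_2$ stays zero if
$$\xi'+\rho'(\mu)\nu'+(z/\sigma^2)\zeta'=0. \tag{19}$$

It therefore suffices to solve the following three systems in succession. Each consists of five equations that are linear in $(\xi',\nu',\zeta',v')$.

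| Stage | Equations besides (17) and (19) | Stop when |
|---|---|---|
| $3l$ | (18), $\ q_2=0$, $\ v_1'=1$ | $v_1=\zeta$ |
| $3l+1$ | (18), $\ v_1'=\zeta'$, $\ v_2'=1$ | $v_2=\frac65\zeta$ |
| $3l+2$ | $\zeta'=-1$, $\ v'=-(1,\frac65)^\top$ | $\zeta=0$ |

*Step III: solving the equations.* We work in the region $\|v\|<2$, $|\zeta|<2$, $|\xi|<M$, $|\nu|<M$, where $M$ is an absolute constant chosen below. In the rest of this proof, $o(1)$ tends to zero as $\delta\to0$ with $M$ fixed, uniformly in $m$, $l$, $\sigma$ and the state.

By (16) and the smoothness of $G$,
$$\bar G=G^0+o(1),\qquad \tilde G=v_1\partial_1G^0+v_2\partial_2G^0+o(1). \tag{20}$$
Since $z=\int_{\mu_l}^{\mu_{l+1}}\rho'$, the bounds (11), (12) and (16) give $z=(1+o(1))\Delta\rho'(\mu)$. In particular, $z/\sigma^2\le\rho'(\mu)$ for small $\delta$.

Solving (17) and (19) yields
$$\xi'=-\frac{\rho'(\mu)(\tilde Gv')_1+(z/\sigma^2)\zeta'}{1+\rho'(\mu)\bar G_{11}},\qquad \nu'=\bar G_{11}\xi'+(\tilde Gv')_1 .$$
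For small $\delta$ we have $\bar G_{11}\ge1/3$. Whatever the size of $\rho'(\mu)>0$, it follows that
$$|\xi'|+|\nu'|\le M_0\big(\|v'\|+|\zeta'|\big), \tag{21}$$
where $M_0$ is an absolute constant that does not depend on $M$.

Substitute these formulas into the remaining three equations of each system. Up to $o(1)$ changes in the coefficients, (18) reads $\zeta'=0$, and $q_2=0$ reads $-v_1'+5v_2'=0$. Each system thus has a unique solution, which is smooth in the state and in $\sigma$. In the three stages, $(v_1',v_2',\zeta')$ equals
$$(1,\tfrac15,0)+o(1),\qquad (0,1,0)+o(1),\qquad (-1,-\tfrac65,-1).$$

As long as the state stays in the region, each stage meets its stopping condition transversally after time $1+o(1)$. By (21), $|\xi|$ and $|\nu|$ stay below $10M_0$ throughout. Taking $M=11M_0$ and then $\delta$ small, the state never leaves the region.

All three arcs therefore exist, and their endpoints depend continuously on $\sigma$. The third arc starts with $\zeta=1+o(1)\ge1/2$. It ends with $\zeta=0$ and $v=0$.

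*Step IV: the gain from the loop.* Up to $o(1)$ in position, velocity and duration, $v$ traverses the triangle with vertices $(0,0)$, $(1,\frac15)$ and $(1,\frac65)$. The orientation is counterclockwise and the area is $\frac12$. Integrate (17), using (20), (21), Green's theorem and (8). The final values of $\xi$ and $\nu$ satisfy
$$\nu-\frac5{12}\xi=\oint\sum_{i,j}\partial_iG^0_{1j}\,v_i\,\mathrm dv_j+o(1)=\frac1{24}+o(1).$$

*Step V: choosing the loop size.* By Step IV, the final value of
$$\nu-\frac{\Delta}{\sigma^2}-\frac5{12}\xi$$
is negative when $\sigma^2=12\Delta$ and positive when $\sigma^2=48\Delta$. Choose $\sigma$ so that it vanishes. Then $\xi$ and $\sigma^2\nu-\Delta$ have the same sign.

On the other hand, $r_2=0$ and $\zeta=0$ give
$$\sigma^2\xi+\rho(\mu_l+\sigma^2\nu)-\rho(\mu_l+\Delta)=0 .$$
Since $\rho$ is strictly increasing, this forces $\xi=0$ and $\sigma^2\nu=\Delta$. The final state is exactly $C_{l+1}$. ∎

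### C.4 Proofs of Theorem 3.1 and Its Corollaries

*Proof of Theorem 3.1.* Let $m$ be the largest power of two with $8m\le d$. Appendix C.3 provides arcs of stages $1,\dots,K-1$ ending at $C_{n+1}$. The teacher has entries $\mathcal O(1)$, and $\|A_\star\|^2=\Theta(m)$. We take $\varepsilon$ small enough for all the applications of Lemma C.2 below.

*Step I: the three estimates.* Apply Lemma C.2(b) at each stage $3l+2$, with $J=\{m+l\}$ and $Y\ge y_l/2\ge1$. The resulting time intervals are disjoint, and the loss is nonincreasing. By (13),
$$\int_0^{t_K}L_\varepsilon\,\mathrm dt\ge\frac1{400}\sum_{l\le n}y_l=\Omega(m^2).$$

Next apply Lemma C.2(b) at stage $K$, with $Y=Y_{\rm end}\ge m$. It gives a time $T$ such that
$$T\,L_\varepsilon(T)\ge Y_{\rm end}/200=\Omega(m^2/\log m).$$

Finally, at $C_{n+1}$ we have $\|A\|\ge Y_{\rm end}/\sqrt m$. We also have $\|W\|^2\ge Y_{\rm end}-m$ there, because $\|w\|^2\ge\|a\|-\frac12$ for every column. By Lemma C.2(a), the same bounds hold up to $o(1)$ at time $t_{K-1}$.

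Lemma C.1 transfers these estimates to a regression problem with two outputs and $8m$ inputs. Pad the teacher and $\Sigma$ with zeros to reach dimensions $c$ and $d$. The added weights remain zero. Since $B^2=\Theta(m)=\Theta(d)$, we obtain (ii), (iii) and $\int_0^{t_K}\mathcal L_f\,\mathrm dt=\Omega(d)B^2$.

*Step II: a positive definite covariance.* These estimates concern a finite time interval. By continuous dependence on parameters, they persist up to a factor of two when we add a small positive multiple of $I$ to $\Sigma$. We then rescale $\Sigma$ to have trace $d$. This rescales time and loss by reciprocal factors, so the estimates are unchanged. Part (i) now follows from (2).

*Step III: Gaussian inputs.* Write $\Sigma=U\operatorname{diag}(\lambda_1,\dots,\lambda_d)U^\top$ with $U$ orthogonal. For $\omega\sim\mathcal N(0,I_d)$, consider
$$\Phi(s)=\mathbb E\log\sum_ie^{s_i}\omega_i^2-\frac1d\sum_i\lambda_is_i,\qquad s\in\mathbb R^d.$$
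Adding the same constant to every $s_i$ does not change $\Phi$. When $\max_is_i=0$, we have $\Phi(s)\ge\mathbb E\log\omega_1^2+\frac1d\sum_i\lambda_i|s_i|$. Hence $\Phi$ has a minimizer, and there
$$\mathbb E\,\frac{e^{s_i}\omega_i^2}{\sum_je^{s_j}\omega_j^2}=\frac{\lambda_i}d\qquad\text{for all }i.$$
The corresponding off-diagonal moments vanish by sign symmetry. Thus $x=U\operatorname{diag}(e^{s_i/2})\omega$ satisfies $\mathbb E[\operatorname{Norm}(x)\operatorname{Norm}(x)^\top]=\Sigma$. ∎

*Proof of Corollary 3.2.* Take the two-output instance of Theorem 3.1 and stack $k$ copies of $W_\star/\sqrt k$. This preserves $B$. By symmetry, the **DP** weight matrix consists of $k$ copies of $W_0/\sqrt k$ for some $W_0\in\mathbb R^{2\times d}$. Its output scale consists of $k$ copies of some $\gamma_0^{\rm a}\in\mathbb R^2$.

The triple $(W_0,\gamma_0^{\rm a},\gamma^{\rm b})$ has the same loss and the same matrix norms as the full model. It follows the two-output **DP** equations, except that the equation for $\gamma_0^{\rm a}$ is multiplied by $1/k$. As $k\to\infty$, it converges to the standard flow uniformly on finite time intervals. The estimates of Theorem 3.1 therefore hold up to a factor of two for some large $k$. Zero rows extend the instance to every $c\ge2k$. ∎

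*Proof of Corollary 3.3.* Omit the last functional $r_K$, so that the loss is $F_{K-1}$. Lemma C.2(a) still gives $A^\varepsilon(t_{K-1})\to C_{n+1}$.

We have $\|\nabla F_{K-1}\|^2\ge2\lambda\varepsilon^{K-1}F_{K-1}$, so the loss tends to zero. As in Step II of Appendix B.2, and using (10),
$$\int_{t_{K-1}}^\infty\|\nabla F_{K-1}\|\,\mathrm dt\le\Big(\frac{2F_{K-1}(t_{K-1})}{\lambda\varepsilon^{K-1}}\Big)^{1/2}\longrightarrow0\qquad(\varepsilon\to0).$$
Since $P$ is uniformly bounded along the trajectories, the flow converges to a zero-loss matrix within $o(1)$ of $C_{n+1}$. Its norm is $\Omega(m/\log m)\cdot\|A_\star\|$.

Apply Lemma C.1, pad with zeros, and rescale $\Sigma$ to have trace $d$. This $\Sigma$ is realized by the input distribution that equals its $i$-th unit eigenvector with probability $\lambda_i/d$. ∎
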